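# ON THE EXISTENCE OF CONVERGENT OPTIMIZATION ALGORITHMS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Summary.** — *Let $f=\frac12\|x\|^2+g$ on an infinite-dimensional separable Hilbert space, where $\nabla g$ is $L$-Lipschitz and has relatively compact range. We prove that for every $L>1$ and every algorithm, deterministic or randomized, which evaluates $f$ and $\nabla f$ exactly at finitely many points per iteration, there is such an $f$ on which the iterates almost surely fail to converge to a stationary point, even weakly. One function serves for any given countable family of algorithms. The same holds for coercive $C^\infty$ functions satisfying the Palais–Smale condition, with derivatives of all orders available. For the first class of functions, a convergent algorithm does exist if $L\le1$, if $g$ is of class $C^2$, or if the dimension is finite.*

## INTRODUCTION

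The general convergence theorems of Polak [1] and Zangwill [2] conclude that every accumulation point of the iterates is stationary. Convergence of the iterates themselves is usually obtained from convexity or nonexpansiveness [3], or from a Łojasiewicz inequality [4], [5], [6]. Without such hypotheses, counterexamples are known for a number of individual methods [5], [7], [8]. A counterexample for one method, however, says nothing about the next. For instance, averaged iterates of a nonexpansive map can fail to converge in norm [9], while Halpern's iterates converge [10]. The theory in [1] was meant as a tool for designing algorithms, and so one may ask whether a better design could give the stronger conclusion.

This paper shows that in infinite dimension no design based on pointwise evaluations can do so. The algorithm may use exact data, unlimited memory and random choices, and it may be arbitrarily slow. The functions on which it fails have a compact, nonempty set of stationary points, all of them global minimizers. They can be chosen to be arbitrarily close to convex, with a gradient of the form identity plus compact (theorem (11)). Alternatively, they can be chosen infinitely differentiable, with the Palais–Smale property (theorem (24)). These two features cannot be combined, because a single algorithm converges on all $C^2$ functions of the first kind (corollary (34)). It also follows that the Lipschitz constant $1$ in Krasnosel'skii's theorem on compact maps [3] cannot be raised by any other iteration which evaluates the map pointwise.

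We know of no earlier result of this kind for exact oracles. The lower bounds of complexity theory [11], [12], [13] concern rates. We borrow from them the hiding of a perturbation in an unexplored direction, and the summation of instances in orthogonal blocks [13]. Keeping a minimizer away from the trial points is a device found in [14]. Closer in spirit are the results which show that a convergent subsequence, or an accumulation point, cannot be extracted from a general sequence by one passage to the limit [15], [16]; see also [17], [18]. They do not apply directly, since an optimization algorithm chooses its own points and can test them exactly. The finite extension and density arguments in theorem (7) are adapted from computability theory, see [19].

## I. PRELIMINARY RESULTS

Throughout, $H$ is a real separable Hilbert space. It is infinite-dimensional except where stated in section IV.

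(1) **Problem:** Given a continuously differentiable $f:H\to R$, construct a sequence converging to a *stationary* point, i.e. to a zero of $\nabla f$.

(2) **Definition:** The class $\mathcal C_L$ consists of the functions $f(x)=\frac12\|x\|^2+g(x)$ such that $\nabla g$ is $L$-Lipschitz and $\nabla g(H)$ is relatively compact.

The class $\mathcal S$ consists of the $C^\infty$ functions $f$ such that $f(x)\to\infty$ as $\|x\|\to\infty$, each derivative of order at least two is bounded on $H$, and every bounded sequence along which $\nabla f\to0$ has a convergent subsequence (the Palais–Smale condition).

(3) **Definition:** The *answer* at a point $q$ is the pair $f(q),\nabla f(q)$ for the class $\mathcal C_L$. For the class $\mathcal S$, it is the value of $f$ and of all its derivatives at $q$.

An *algorithm* draws $\omega$ uniformly from $[0,1]$. At step $k=1,2,\dots$ it selects a *trial point* $q_k$, receives the answer there, and selects an *iterate* $x_k$. Each selection is an arbitrary function of $\omega$ and of the answers received so far. We assume only that, for each $f$, the points $q_k,x_k$ are measurable in $\omega$.

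We say that $f$ *defeats* the algorithm if, with probability one, $\{x_k\}$ does not converge weakly to a stationary point of $f$.

(4) **Remark:** By repeating iterates, the definition covers any method with finitely many evaluations per iteration. It therefore allows backtracking, momentum, restarts, regularization, averaging, and global search. It does not allow an exact line search or an exact proximal step as a single operation.

We first recall what the gradient method achieves on these classes.

(5) **Proposition:** Let $f$ belong to $\mathcal C_L$ or to $\mathcal S$, and let $\Lambda$ be a Lipschitz constant of $\nabla f$. The sequence $x_{k+1}=x_k-\nabla f(x_k)/\Lambda$ is relatively compact, and its accumulation points are stationary. If $f\in\mathcal C_1$ and $\Lambda=2$, it converges in norm.

*Proof:* The function $f$ is coercive and bounded below, and each step lowers it by at least $\|\nabla f(x_k)\|^2/2\Lambda$. Hence $\{x_k\}$ is bounded and $\nabla f(x_k)\to0$. Relative compactness follows from the definition of $\mathcal S$, or from $x_k=\nabla f(x_k)-\nabla g(x_k)$. In the last case, which is that of [3], the iteration map $\frac12(x-\nabla g(x))$ is nonexpansive. The distance to a stationary accumulation point is then nonincreasing, and so it tends to zero. Q.E.D.

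Both negative results will be deduced from one abstract theorem. It concerns functions which can be altered during a run without changing the answers already given.

(6) **Definition:** An *adversary* for a class of functions consists of the following data.

For each $i=1,2,\dots$ there are a continuous linear functional $t_i$ on $H$ and a set of *states*, one of which is initial. Each state has a sign $\nu=\pm1$, a number $a$, and a set $D\subset\{x\mid t_i(x)=a\}$. Certain passages from one state to another are *moves*, and each move has a *support* in $H$. A move is a *shift* if it preserves the sign, and a *switch* otherwise.

A *history* gives, for each $i$, a finite or infinite sequence of moves from the initial state. To each history corresponds a function $f$ of the class. We require that:

(i) If a compact set $S$ misses $D$, then there are a switch, and shifts leading to uncountably many values of $a$, whose supports miss $S$ and whose new sets $D$ miss $S$.

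(ii) Prolonging a history does not change the answer at a point which lies in none of the supports of the added moves.

(iii) If the $i$-th sequence has finitely many switches and its final sign is $\nu$, then $\nu t_i(x)\ge1$ at every stationary point $x$ of $f$.

(7) **Theorem:** Given an adversary, every algorithm is defeated by the function of some history.

*Proof:* A *position* consists of a history in which each sequence is finite, and of a compact set $S$ which misses the current set $D$ for every $i$. We denote it by $(f,S)$, where $f$ is the function of the history. An *extension* is obtained by finitely many operations of the following two kinds, each resulting in a position:

- enlarging $S$;
- adding to each sequence at most one move, with support disjoint from $S$.

Let $\Omega_k(f,S)$ be the event that the first $k$ trial points of the run on $f$ lie in $S$. On this event, by (ii), the points $q_1,\dots,q_{k+1}$ and $x_1,\dots,x_k$ are unchanged in every extension, and in the limit of successive extensions.

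We begin by showing that, *for any $k$ and $\eta>0$, every position has an extension without switches in which $P(\Omega_k)\ge1-\eta$.* This is trivial for $k=0$. Suppose that $P(\Omega_{k-1}(f,S))\ge1-\eta/2$, and let $q$ be the $k$-th trial point of the run on $f$. The law of $t_i(q)$ has countably many atoms. By (i), we can shift each state so that its new number $a_i$ is not one of them. Then $q$ lies almost surely in the Borel set $\{x\mid t_i(x)\ne a_i\text{ for all }i\}$. By inner regularity, it lies in some compact subset of this set with probability at least $1-\eta/2$. Adjoining that subset to $S$ proves the claim.

Next, let $I_1,I_2,\dots$ be the dyadic subintervals of $[0,1]$. Let $[u]$ denote the point of $[-1,1]$ nearest to $u$, and for the run on $f$ put

(8) $$\mu_i(f,k)=E\big(\,[t_i(x_k)]\ \big|\ \omega\in I_i\big).$$

We start from the initial states and $S=\emptyset$, and proceed in stages $j=1,2,\dots$. Each stage is assigned to an index $i$, and each index receives infinitely many stages. An index may become *retired*, after which its state is never switched.

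Let stage $j$ be the $n$-th stage assigned to $i$, and suppose that $i$ is not retired. Switch its state, if necessary, so that its sign is $\nu=(-1)^n$. Now ask whether there are an extension $(f',S')$, switching neither $i$ nor any retired index, and an integer $k\ge j$, such that

(9) $$\nu\mu_i(f',k)>\tfrac12,\qquad P(\Omega_k(f',S')\mid I_i)\ge\tfrac78 .$$

If so, pass to this extension. If not, retire $i$. Every stage, including those assigned to retired indices, ends with an extension $(f_j,S_j)$ without switches such that $P(\Omega_j(f_j,S_j))\ge1-2^{-j}$.

Let $f$ be the function of the resulting history. For fixed $i$ and $k$, we have $\mu_i(f_j,k)\to\mu_i(f,k)$ as $j\to\infty$. Let $A$ be the event that, in the run on $f$, every sequence $\{t_i(x_k)\}_k$ converges, and that $\nu\lim_kt_i(x_k)\ge1$ for each retired index $i$ with final sign $\nu$. This event is measurable. By (iii), it contains every $\omega$ for which $\{x_k\}$ converges weakly to a stationary point. Put $\pi_i=P(A\mid I_i)$.

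Suppose that $i$ is never retired. By (9), each of its stages $j$ gives a $k\ge j$ with $\nu\mu_i(f,k)>\frac12-\frac28=\frac14$. The signs alternate, so the upper and lower limits of $\mu_i(f,k)$ differ by at least $\frac12$. The contribution of $A$ to (8) converges, so they differ by at most $2(1-\pi_i)$. Hence $\pi_i\le\frac34$.

Now suppose that $i$ is retired at stage $j$, with sign $\nu$, and fix $k\ge j$. Every later position is one of the extensions considered at stage $j$. The positions $(f_l,S_l)$ satisfy the second inequality in (9) for large $l$, so they violate the first. Therefore $\nu\mu_i(f,k)\le\frac12$. But $\liminf_k\nu\mu_i(f,k)\ge\pi_i-(1-\pi_i)$, and again $\pi_i\le\frac34$.

Thus $A$ occupies at most three quarters of every dyadic interval. By the Lebesgue density theorem, $P(A)=0$. Q.E.D.

(10) **Corollary:** Given an adversary and a countable family of algorithms, the function of a single history defeats them all.

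*Proof:* Apply (7) to the algorithm which runs the $n$-th member of the family with probability $2^{-n}$. Q.E.D.

## II. PROBLEMS WITH A COMPACT NONLINEARITY

(11) **Theorem:** Let $L>1$. For every countable family of algorithms there is an $f\in\mathcal C_L$ which defeats them all, and all of whose stationary points are global minimizers.

Note that $f+\frac12(L-1)\|x\|^2$ is convex for every $f\in\mathcal C_L$, so an arbitrarily small departure from convexity suffices.

The idea of the construction is as follows. We take a valley with a level floor, parametrized by $t$, and add a small term $\frac12\tau^2$ which vanishes only at $t=a$. A successful algorithm must then approach $t=a$. Once it has done so, we choose a coordinate $s$ which is nearly zero at its trial points. We replace $\frac12(\tau^2+s^2)$ by a function which agrees with it near these points but vanishes on a line $s=M\tau$. The floor is level again, and the process can be repeated at the other end of the valley.

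Fix $\varepsilon\in(0,1)$ with $1+3\varepsilon\le L$. Let $\chi:R\to[0,1]$ be smooth and even, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$. Let $\varphi$ be smooth, even and zero exactly on $[-2,2]$, with $0\le\varphi''\le1$ and with $\varphi''(t)=1$ for $|t|\ge3$. Then $|\varphi'(t)-t|\le3$, and $\varphi(t)<\frac12$ implies $|t|<4$. By the $C^p$ norm we mean the largest of the supremum norms of the derivatives of orders $0,\dots,p$.

(12) **Lemma:** There are constants $M\ge2$, $\kappa\in(0,1)$ and $K$ with the following property. For every $r>0$ there is a smooth function $G_r(\tau,s)=\frac12(s-M\tau)^2+\Gamma_r(\tau,s)$ on $R^2$ such that:

(a) $G_r=\frac12(\tau^2+s^2)$ when $|\tau|\ge r$ and $|s|\le\kappa r$;

(b) $\Gamma_r=0$ when $|s-M\tau|\le\kappa r$;

(c) $\tau\partial_\tau G_r+s\partial_sG_r\ge G_r\ge\kappa(s-M\tau)^2$;

(d) $-1-\varepsilon\le\partial_s^2\Gamma_r\le\varepsilon$, and the derivatives of $\Gamma_r$ of order $p\le2$ are bounded by $K|\tau|^{2-p}$.

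*Proof:* Let $b$ be smooth and even, with $b(u)=\frac12u^2$ near $0$, $0\le b''\le1$ and $|b'|\le1$. Define

$$\gamma(u)=\begin{cases}\frac12\chi(u/N)(1+u^2)+\frac12(1-\chi(u/N))(u-M)^2,&u\le0,\\[2pt] \chi(2u/M)(\frac12+b(u))+(1-\chi(2u/M))\,b(u-M),&0\le u\le M,\\[2pt] \frac12(u-M)^2,&u\ge M.\end{cases}$$

This function is smooth, positive except at $M$, and equal to $\frac12(1+u^2)$ near $0$. On $[0,M]$, $\gamma''$ differs by $O(1/M)$ from a convex combination of values of $b''$. For $u\le0$, the two quadratics differ by an affine function, so $\gamma''\to1$ uniformly as $N\to\infty$. Taking first $M$ and then $N$ large, we obtain $-\varepsilon\le\gamma''\le1+\varepsilon$.

The function $\delta(u)=\gamma(u)-\frac12(u-M)^2$ has compact support, which does not contain $M$. On this support, both $\gamma$ and $\frac12(u-M)^2$ exceed some $\gamma_0>0$. Choose a smooth even $\psi:R\to[0,1]$, zero near $0$ and equal to $1$ for $|u|\ge1$, with $|u\psi'(u)|\max|\delta|\le\gamma_0$. This is possible because $\int_0^1du/u$ diverges. Put

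$$\Gamma_r=\psi(\tau/r)\,\tau^2\,\delta(s/\tau).$$

Properties (a), (b) and (d) are immediate for small $\kappa$ and large $K$. For $\tau\neq0$, $G_r$ is a convex combination of $\frac12(s-M\tau)^2$ and $\tau^2\gamma(s/\tau)$. This gives the second inequality in (c), and also $G_r\ge\gamma_0\tau^2$ whenever $\delta(s/\tau)\ne0$. Finally, by Euler's identity,

$$\tau\partial_\tau G_r+s\partial_sG_r=2G_r+(\tau/r)\psi'(\tau/r)\tau^2\delta(s/\tau)\ge G_r .$$

Q.E.D.

We now describe the states and moves for one index $i$. They are defined on a space $X=R\times Y$ with points $(t,y)$, where $Y$ is an infinite-dimensional separable Hilbert space.

(13) **Definition:** A *profile* of sign $\nu$ is a smooth function $\theta(t)$ which differs from $t-\frac32\nu$ by at most $\frac14$ in the $C^2$ norm. It has a single zero $a$, which satisfies $1<\nu a<2$, and $|\theta|\le6$ on $[-4,4]$.

A state of *level* $j$ consists of:

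- a finite-dimensional subspace $E_j\subset Y$, with orthogonal projection $P_j$;
- a smooth curve $\ell_j:R\to E_j$ and a smooth function $B_j:X\to R$;
- numbers $0<c_j\le2^{-j-3}$ and $\sigma_j>0$;
- a profile $\theta$, and the number of moves made so far.

Its sign and its number $a$ are those of $\theta$. We write

(14) $$\begin{gathered}m_j=\varphi(t)+\tfrac12\|y-\ell_j(t)\|^2,\qquad V_j=\varphi(t)+\tfrac12\|P_jy-\ell_j(t)\|^2,\\ T_j=\{V_j\le c_j\},\qquad\zeta_j=\chi(V_j/c_j),\qquad\tau=\sigma_j\theta(t).\end{gathered}$$

The function and the set attached to the state are

(15) $$F=B_j+\tfrac12\zeta_j\tau^2,\qquad D=T_j\cap\{t=a\}.$$

The support of a move is the support of the change in $F$. The initial state has $E_0=\{0\}$, $\ell_0=0$, $B_0=m_0$, $c_0=\frac18$ and $\theta=t-\frac32$. We use only states reached from it, and these will satisfy

(16) $$B_j=m_j\quad\text{on }\{V_j<2c_j\}.$$

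The number $\sigma_j$ is fixed when level $j$ is created. It satisfies $60M\sigma_j\le\varepsilon c_j$, and will be further restricted in lemma (20).

Let $S\subset X$ be a compact set which misses $D$. Since $S\cap T_j$ is compact, there is an $r>0$ such that $|t-a|>r$ and $|\tau|>r$ on it.

(17) **Shift:** Replace $\theta$ by $\theta+\xi\chi((t-a)/r)$. If this is the $n$-th move, $|\xi|$ is taken so small that the added term has $C^{n+i+2}$ norm at most $2^{-n-2}$, and that $\theta^{-1}(-\xi)$ is within $r/2$ of $a$.

These bounds sum to at most $\frac14$, so the new function is a profile. Its zero $\theta^{-1}(-\xi)$ takes uncountably many values. Both the support of the move and the new set $D$ miss $S$.

(18) **Switch:** Choose a unit vector $e\in Y$, orthogonal to $E_j$, such that $s=\langle y,e\rangle$ satisfies $|s|<\kappa r$ on $S$. Such a vector exists, since the coordinates along an orthonormal sequence tend to zero uniformly on compact sets. Put $E_{j+1}=E_j\oplus Re$, $\ell_{j+1}=\ell_j+M\tau e$, and

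(19) $$B_{j+1}=B_j+\zeta_j\Big(\tfrac12\tau^2+\chi(s)\big(G_r(\tau,s)-\tfrac12\tau^2-\tfrac12s^2\big)\Big).$$

Choose $c_{j+1}\le c_j/4$ with $2\sqrt{c_{j+1}}\le\min\{\kappa r,\frac14\}$. Then choose $\sigma_{j+1}$, and take the new profile to be $t+\frac32\nu$, where $\nu$ is the old sign.

To check this move, note that $V_{j+1}=V_j+\frac12(s-M\tau)^2$, where $\tau$ still refers to the old state. Where $V_{j+1}<2c_{j+1}$ we therefore have $\zeta_j=\chi(s)=1$ and, by (12b), $\Gamma_r=0$. This gives (16) at level $j+1$. By (12a), $B_{j+1}$ equals the old $F$ near $S$. Finally, $T_{j+1}\subset T_j$, and $T_{j+1}$ misses $S$ because $|s-M\tau|>r$ on $S\cap T_j$. Hence the support of the switch and the new set $D$ both miss $S$.

(20) **Lemma:** If each $\sigma_j$ is sufficiently small, in terms of $c_j$ and $\varepsilon$ only, then:

(a) $F-B_j$ and $B_{j+1}-B_j$ vanish off $T_j$ and have $C^1$ norm at most $c_j/1000$;

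(b) $F\ge0$ and $\|\nabla F\|\ge\min\{F,1\}/60$, and the same holds for $B_j$;

(c) $\inf\{B_j\mid V_j\ge c\}>0$ for every $c>0$;

(d) the Hessians of $F$ and $B_j$ have their spectra in $[-3\varepsilon,1+3\varepsilon]$.

*Proof:* The function $B_0=m_0$ satisfies (c) and (d). It satisfies (b) because convexity gives $m_0(x)\le\|\nabla m_0(x)\|\,\|x\|$, while $\|x\|\le3+\sqrt{2m_0(x)}$. We proceed by induction. Only points of $T_j$ need attention.

The bound $60M\sigma_l\le\varepsilon c_l$ shows that $\ell_j$ has $C^2$ norm at most $\varepsilon/40$ on $[-4,4]$. Hence, on $T_j$, the Hessian of $m_j$ is within $\varepsilon$ of $\operatorname{diag}(\varphi'',I)$.

The difference $F-B_j$ is $O(\sigma_j)$ in $C^2$. For $B_{j+1}-B_j$, use (12d) and the identity

$$G_r-\tfrac12\tau^2-\tfrac12s^2=-M\tau s+\tfrac12(M^2-1)\tau^2+\Gamma_r .$$

They show that $B_{j+1}-B_j$ is $O(\sigma_j)$ in $C^1$, and that its Hessian is

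$$\zeta_j\,\chi(s)\,(\partial_s^2\Gamma_r)\,e\otimes e+O(\sigma_j).$$

The constants in these estimates depend on $c_j$ and $\varepsilon$, but not on $r$, $e$ or the profile. This proves (a). It also proves (d), since $\operatorname{diag}(\varphi'',I)+\lambda\,e\otimes e$ has its spectrum in $[-\varepsilon,1+\varepsilon]$ whenever $-1-\varepsilon\le\lambda\le\varepsilon$.

For (b), put $w=y-\ell_j(t)$. Where $V_j<c_j/2$ we have $F=m_j+\frac12\tau^2$. If also $|s|<\frac12$, then

(21) $$B_{j+1}=\varphi(t)+\tfrac12(\|w\|^2-s^2)+G_r(\tau,s).$$

Consider the vector field given by $\dot t=\theta/\theta'$, $\dot w=w$. Its norm in $X$ is at most $9+\|w\|$ for $|t|\le4$. Along it, $\dot\tau=\tau$ and $\dot s=s$, while convexity gives

$$\dot\varphi\ge\tfrac35\varphi'(t)(t-a)\ge\tfrac12\varphi .$$

Let $W$ be $m_j$, or $m_j+\frac12\tau^2$, or the function (21) on its region. Using (12c) in the last case, we obtain $\dot W\ge W/2\ge0$ and $\|w\|\le1+\sqrt{2W}$. Hence $\|\nabla W\|\ge\min\{W,1\}/30$.

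At the remaining points of $T_j$ we have $m_j\ge c_j/2$. There, (a) and the estimate just proved for $m_j$ give (b), and also $B_{j+1}\ge c_j/4$. Finally, (21) is at least $\kappa V_{j+1}$. Together with the induction hypothesis off $T_j$, these lower bounds prove (c). Q.E.D.

*Proof of theorem (11):* Along any sequence of moves, the functions $F$ converge uniformly together with their gradients. This follows from (20a) if there are infinitely many switches, and from (17) otherwise. For a given history, let $F_i$ be the limit for the index $i$, and put $g_i=F_i-\frac12\|\cdot\|^2$.

The function $F_i$ satisfies (20b), and $\nabla g_i$ is $(1+3\varepsilon)$-Lipschitz by (20d). By (20a), $\|\nabla g_i\|\le4$ and $|g_i(0)|\le1$. At level $j$, the function $F-\frac12\|\cdot\|^2$ depends only on $t$ and $P_jy$. Thus $\nabla g_i$ is a uniform limit of bounded maps with finite-dimensional ranges, and its range is relatively compact.

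Identify $H$ with the orthogonal sum of countably many copies of $X$, and write $x=(x^1,x^2,\dots)$. Put

(22) $$f(x)=\sum_{i\ge1}4^{-i}F_i(2^ix^i).$$

Then $f=\frac12\|x\|^2+g$, where $\nabla g$ has the components $2^{-i}\nabla g_i(2^ix^i)$. This map is $L$-Lipschitz. Its range lies in a product of compact sets with square-summable radii, so $f\in\mathcal C_L$. At a stationary point, every term of (22) vanishes by (20b), and so the point is a global minimizer.

Let $t_i(x)$ be the $t$-coordinate of $2^ix^i$. Pull back the sets $D$ and the supports by the map $x\mapsto2^ix^i$. Condition (6i) was verified after (17) and (18). Condition (6ii) follows from the convergence of values and gradients.

If the $i$-th sequence has finitely many switches, then $F_i$ has the form (15), with a limiting profile. By (20c), its zeros have $V_j=0$, hence $\zeta_j=1$, hence $t=a$. This is (6iii), and corollary (10) applies. Q.E.D.

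The stationary points of (22) are the fixed points of $-\nabla g$, which maps $H$ into the ball of radius $3$. Rescaling, we obtain the following statement about Schauder's fixed point theorem.

(23) **Corollary:** Let $L>1$, and let a countable family of algorithms be given, each using pointwise evaluations of a map of the closed unit ball of $H$ into itself. There is such a map, $L$-Lipschitz and with relatively compact range, on which each of the algorithms almost surely fails to converge weakly to a fixed point.

## III. INFINITELY DIFFERENTIABLE PROBLEMS

We next show that, when compactness is assumed only in the Palais–Smale form, higher derivatives are of no help.

(24) **Theorem:** For every countable family of algorithms using derivatives of all orders, there is an $f\in\mathcal S$ which defeats them all, and all of whose stationary points are global minimizers.

We retain the states and shifts of section II, with any fixed $\varepsilon$, but now take $M=1$ and $V_j=m_j$. The sets $T_j$ are then bounded.

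The switch is modified as follows. Let $\eta\in(0,\frac18)$ be a small constant, depending only on $\chi$. Choose $r$ as before, and a unit vector $e\perp E_j$ with $|s|<\eta r/2$ on $S$. Put $Q=m_j+\frac12\tau^2$ and $\rho=\sqrt{2Q}$, and replace (19) by

(25) $$B_{j+1}=B_j+\zeta_j\big(\tfrac12\tau^2-\tau s(1-h)\big),\qquad h=\chi\Big(\frac{s}{\eta\rho}\Big)\Big(1-\chi\Big(\frac\rho r\Big)\Big).$$

The function $h$ is smooth, being zero where $\rho\le r/2$. Take $c_{j+1}\le\min\{c_j/16,\,r^2/32\}$, and define the remaining data as in (18).

(26) **Lemma:** The modified switch preserves (16), and its support and new set $D$ miss $S$. For sufficiently small $\sigma_j$, statements (a), (b) and (c) of lemma (20) remain true.

*Proof:* We have $m_{j+1}=Q-\tau s$. On the support of $h$, we have $|\tau s|\le2\eta Q$ and $Q\ge r^2/8$, so that $m_{j+1}>r^2/16$. Also $m_j\le2m_{j+1}+\tau^2$. Hence $h=0$ and $\zeta_j=1$ where $m_{j+1}<2c_{j+1}$. This gives (16) and $T_{j+1}\subset T_j$. Near $S\cap T_j$ we have $h=1$. So $B_{j+1}$ equals the old $F$ near $S$, and $T_{j+1}$ misses $S$.

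Regard $h$ as a function of $s$ and $Q$. Then $|s\partial_sh|$ and $|Q\partial_Qh|$ are bounded by a constant $C$ depending only on $\chi$. On $T_j$ we have $|s|\le\rho$, and $\|\nabla Q\|=O(\rho)$ because $\varphi'^2\le2\varphi$. Hence $\tau s\nabla h=O(\sigma_j)$ uniformly in $r$, and (a) follows.

Where $c_j/2\le m_j\le c_j$, the proofs of (b) and (c) are unchanged. Where $m_j<c_j/2$, we have $B_{j+1}=Q-\tau s(1-h)$. Off the support of $h$ this is $m_{j+1}$, for which the estimates are known. On the support of $h$, it lies between $(1-2\eta)Q$ and $(1+2\eta)Q$. In particular it is at least $m_{j+1}/2$, which gives (c).

Along the vector field used in lemma (20), we have $\dot Q\ge Q/2$. On the support of $h$, therefore,

$$\dot B_{j+1}=\dot Q\,(1+\tau s\,\partial_Qh)-2\tau s(1-h)+\tau s\cdot s\,\partial_sh\ \ge\ \big(\tfrac12-(3C+4)\eta\big)Q\ \ge\ \tfrac13B_{j+1}$$

for small $\eta$. The field has norm at most $10$ on $T_j$, and (b) follows. Q.E.D.

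Fix a smooth $\beta:[0,\infty)\to[0,\infty)$ with $\beta(u)=e^{-1/u}$ near $0$, $\beta'(u)>0$ for $u>0$, and $\beta(u)=u$ for $u\ge1$. As before, let $F_i$ be the $C^1$ limit of the functions $F$ along a sequence of moves for the index $i$.

(27) **Lemma:** The function $\beta\circ F_i-\beta\circ m_0$ is smooth, and each of its derivatives is bounded. For orders $p\le i+2$, the bound does not depend on the sequence of moves. Moreover, every sequence in $X$ along which $F_i\to0$ is relatively compact.

*Proof:* Consider the function $F$ of one state. Off $T_0$ it equals $m_0$, and on $T_0$ it is at most $1$. Given a point of $T_0$, let $T_l$ be the last of the nested sets $T_0,T_1,\dots$ which contains it. Near this point, $F$ is given by (15) or (25) at level $l$, with $B_l=m_l$.

In these formulas, the derivatives of $m_l$, $\tau$ and $s$ are bounded. Those of $\zeta_l$ of order $p\ge1$ are $O(c_l^{-p})$, and $F\le2c_l$ on $T_l$. Those of $h$ are $O(Q^{-p})$, uniformly in $r$, and $F\le2Q$ where they do not vanish. Hence

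$$\|D^pF\|\le K_pF^{-p}\quad\text{on }T_0\cap\{F>0\}.$$

Here $K_p$ depends only on $p$ and on a bound for the $C^p$ norms, on $[-4,4]$, of the profiles used so far.

Every derivative of $\beta$ vanishes to infinite order at $0$. The chain rule therefore bounds the $p$-th derivative of $\beta\circ F-\beta\circ m_0$ in terms of the same quantities. By (17), the $C^p$ norms of the profiles stay bounded along each sequence of moves, and by an absolute constant when $p\le i+2$. A uniformly convergent sequence whose derivatives of each order are uniformly bounded converges with all its derivatives, by the interpolation inequality along lines. This proves the first two assertions.

Now let $F_i\to0$ along a sequence. If the last level reached is $j$, then $F_i\ge B_j$, so $m_j\to0$ by (20c), and the sequence approaches a compact arc. If there is no last level, then $F_i=B_j$ off $T_j$ for every $j$. By (20c), the sequence eventually lies in each $T_j$. This set is within $\sqrt{2c_j}$ of the compact arc $\{(t,\ell_j(t))\mid|t|\le4\}$, so the sequence is totally bounded. Q.E.D.

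*Proof of theorem (24):* Decompose $H$ as in section II. Let $x^{\ge n}=(x^n,x^{n+1},\dots)$ and $R_n^2=25\sum_{i\ge n}4^{-i}$. Put

(28) $$f(x)=\sum_{i\ge1}w_i\,\beta\big(F_i(2^ix^i)\big)+\sum_{n\ge1}d_n\,\varphi\big(2\|x^{\ge n}\|/R_n\big).$$

The positive weights $w_i,d_n$ are fixed independently of the history. We choose them so that, in each series, the $i$-th term has its derivatives of orders $2,\dots,i+2$ bounded by $2^{-i}$, as well as its value and gradient at $0$. Lemma (27) permits this. Then $f$ is smooth, and each derivative of order at least two is bounded. The term $n=1$ makes $f$ coercive.

The gradient of the $n$-th term of the second series is $\lambda_nx^{\ge n}$. Here $\lambda_n\ge0$ is a continuous function of $\|x^{\ge n}\|$ which vanishes exactly when $\|x^{\ge n}\|\le R_n$. Let $v$ be obtained from $x$ by setting to zero the components with $\|2^ix^i\|<5$. Near any point $u$ with $\|u\|\ge5$ we have $F_i=m_0$, and $\langle\nabla m_0(u),u\rangle\ge0$. Hence, for every $n$,

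(29) $$\langle\nabla f(x),v\rangle\ge\lambda_n\|v^{\ge n}\|^2\ge\lambda_n\big(\|x^{\ge n}\|^2-R_n^2\big).$$

Consider a bounded sequence along which $\nabla f\to0$. By (29), $\limsup\|x^{\ge n}\|\le R_n$ and $\lambda_n\to0$, for each $n$. The $i$-th component of $\nabla f$ involves only $\lambda_1,\dots,\lambda_i$, so $\beta'(F_i)\nabla F_i\to0$. By (20b), $F_i(2^ix^i)\to0$. Each component of the sequence is therefore relatively compact, by lemma (27). Since $R_n\to0$, so is the sequence itself, and $f\in\mathcal S$.

Applied to a constant sequence, this argument shows that every term of (28) vanishes at a stationary point. Such a point is thus a global minimizer, and (6iii) follows as in section II. Condition (6i) follows from (17) and (26). Condition (6ii) follows from the convergence of all derivatives, shown in the proof of (27). Corollary (10) now applies. Q.E.D.

## IV. A CONVERGENT ALGORITHM

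We now show that second derivatives and a compact nonlinearity together remove the obstruction. The algorithm combines two classical devices, the Lyapunov–Schmidt reduction and the leftmost branch of a finitely branching tree. It is intended as an existence proof.

In this section $H$ may also be finite-dimensional. Fix an orthonormal basis, and let $P_n$ be the projection on the span of its first $n$ vectors.

(30) **Assumption:** The function $f$ is continuously differentiable and has a stationary point $x^*$ near which $\nabla f$ is Lipschitz. Moreover, for some $n$ and $m>0$,

$$\langle\nabla f(x)-\nabla f(x'),x-x'\rangle\ge m\|x-x'\|^2$$

whenever $x,x'$ are near $x^*$ and $P_nx=P_nx'$.

The algorithm is not given $x^*$ or any of these constants.

(31) **Definition:** A *guess* consists of positive integers $n\le\dim H$ and $C$, rational numbers $\alpha,r\in(0,1)$, and a finite rational combination $z$ of basis vectors with $P_nz=0$. We fix an enumeration of all guesses.

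For $u\in P_nH$, put

$$y_0=z,\qquad y_{l+1}=y_l-\alpha(I-P_n)\nabla f(u+y_l),\qquad X_l(u)=u+y_l .$$

Let $U_l$ be the finite set of $u\in P_nH$ with coordinates in $2^{-l}Z$ and $\|u\|\le C$, taken in some fixed order. A *chain* of length $k$ is a list $(u_1,\dots,u_k)$, with $u_l\in U_l$, such that

$$\|\nabla f(X_l(u_l))\|\le Cr^l\quad(l\le k),\qquad\|X_{l+1}(u_{l+1})-X_l(u_l)\|\le Cr^l\quad(l<k).$$

(32) **Algorithm:** Set $k=1$.

*Step 1:* For each of the first $k$ guesses, determine all chains of length $k$. This takes finitely many evaluations of $\nabla f$.

*Step 2:* If there are none, set $x_k=0$. Otherwise take the first guess which has such a chain, take its lexicographically first chain, and set $x_k=X_k(u_k)$.

*Step 3:* Increase $k$ by one and go to step 1.

(33) **Theorem:** Under assumption (30), the sequence constructed by algorithm (32) converges in norm to a stationary point of $f$.

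*Proof:* We first show that some guess has chains of every length. Take $n$ from (30), and put $u^*=P_nx^*$ and $y^*=x^*-u^*$. Let (30) hold on the ball of radius $2R$ about $x^*$, with Lipschitz constant $\Lambda$. Choose $\alpha$ and $r\ge\frac12$ so that $1-2\alpha m+\alpha^2\Lambda^2\le r^2$, and choose $z$ within $R$ of $y^*$. As long as $\|u-u^*\|\le R$ and $\|y_l-y^*\|\le R$, we have

$$\|y_{l+1}-y^*\|\le r\|y_l-y^*\|+\alpha\Lambda\|u-u^*\| .$$

For $u$ close enough to $u^*$, all the $y_l$ therefore stay within $R$ of $y^*$, and

$$\|y_l-y^*\|\le r^lR+\frac{\alpha\Lambda}{1-r}\|u-u^*\| .$$

Let $u_l$ be a point of the grid of mesh $2^{-l}$ nearest to $u^*$. Then $\|X_l(u_l)-x^*\|=O(r^l)$, and hence $\|\nabla f(X_l(u_l))\|=O(r^l)$. For large $C$, every initial segment of $\{u_l\}$ is a chain.

Initial segments of chains are chains. Consequently, from some $k$ on, step 2 selects the first guess which has chains of every length. For fixed $l$, the first $l$ entries of the selected chain are then lexicographically nondecreasing in $k$. They range over a finite set, so they are eventually constant.

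Let $\hat u_1,\hat u_2,\dots$ be the eventual entries. By (31), the points $X_l(\hat u_l)$ form a Cauchy sequence, and their limit $\hat x$ is stationary. Once the first $l$ entries have settled, $\|x_k-\hat x\|\le2Cr^l/(1-r)$. Hence $x_k\to\hat x$. Q.E.D.

(34) **Corollary:** (a) An algorithm which converges to a stationary point for every $f\in\mathcal C_L$ exists if and only if $L\le1$ or $H$ is finite-dimensional. This holds whether we require norm or weak convergence, and whether we require it surely or only with positive probability.

(b) For every $L$, algorithm (32) converges in norm to a stationary point of each $f\in\mathcal C_L$ which is of class $C^2$.

*Proof:* By (5), every $f\in\mathcal C_L$ has a stationary point $x^*$. In finite dimension, (30) holds with $P_n=I$. Part (a) thus follows from (5), (11) and (33).

In case (b), the operator $\nabla^2g(x^*)$ is compact, being the derivative of a compact map. For large $n$, the operator $(I-P_n)\nabla^2g(x)(I-P_n)$ therefore has norm less than $\frac12$ at $x^*$, and by continuity near $x^*$. So (30) holds with $m=\frac12$. Q.E.D.

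## CONCLUSION

In infinite dimension, on the classes $\mathcal C_L$ with $L>1$ and $\mathcal S$, the gradient method has accumulation points and all of them are stationary. No method based on pointwise evaluations can strengthen this to convergence on the whole class. Since a fixed language contains only countably many programs, a single function in each class defeats every such method that can be written in it. A convergence theorem for the iterates must therefore assume more about the problem, for example convexity, a Łojasiewicz inequality, or the finite-dimensional reduction (30). We have not treated oracles which perform exact line searches or proximal steps, and we do not know whether theorem (24) holds for analytic functions.
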